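# Learning $n/2$ Convolutional Filters from the Third Order Cumulant of Non-stationary Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The third order cumulant of a convolutional ICA model with $L$ filters of length $n$ is a sum of $nL$ rank-one tensors. Known polynomial time guarantees for decomposing it stop at about $\sqrt n$ random filters. If the activations are stationary, no method can go beyond about $n/6$ filters. We show that the problem becomes much easier when the activation statistics vary with location. A linear algebraic procedure then recovers $\lfloor n/2\rfloor$ generic filters exactly, so it decomposes a third order tensor with about $n^2/2$ components. The result extends to images, multi-channel signals and convolutions over arbitrary finite groups. For filters of bounded gain, an inverse polynomial perturbation of any stationary model makes $\Omega(n)$ filters learnable from a polynomial number of samples.

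## 1 Introduction

Convolutional dictionary models describe a signal as a superposition of templates placed at unknown locations. Huang's thesis [12, Chapter 4], following Huang and Anandkumar [13], learns the templates by the method of moments. A sample is $x=\sum_{l\in[L]}f_l*w_l\in\mathbb R^n$, and all entries of the activation maps $w_l$ are independent. The third order cumulant is then

$$C_3=\sum_{l\in[L]}\ \sum_{g}\lambda_l(g)\,(gf_l)^{\otimes3},\tag{1}$$

where $gf_l$ is the cyclic shift of $f_l$ by $g$, and $\lambda_l(g)$ is the third cumulant of $w_l(g)$. The thesis fits (1) by alternating least squares, without a recovery guarantee.

In this formulation each filter has its own weight at each location. We call the vector $\lambda_l$ the *profile* of filter $l$. Stationary activations have constant profiles. In the thesis's application to sentences, however, a phrase template need not be equally active at every position. The thesis treats the weights as normalization constants, and they nearly double the number of unknowns. We ask whether they can help instead.

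**Question:** If the profiles vary with location, how many filters can be recovered from $C_3$ in polynomial time?

### 1.1 Summary of Contributions

**Theorem 1.1 (informal).** *For $L\le n/2$, generic filters and generic profiles are uniquely determined by $C_3$, and Procedure 1 computes them in polynomial time.*

This is three times the number of filters that a stationary cumulant determines, even with unlimited computation. We strengthen the result in three directions.

*Worst-case filters.* Only the profiles need to be generic. The filters may be arbitrary, provided they have no spectral zeros and their Khatri-Rao square has full column rank. The latter is the rank condition of the thesis, evaluated at the true filters (Theorem 4.2).

*General invariances.* The same procedure handles every finite group acting freely on the coordinates. It also handles linear convolution (Theorem 4.3).

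*Smoothed analysis.* The procedure is polynomially stable for $\Omega(n)$ filters of bounded gain, even when the model is within an inverse polynomial distance of stationarity (Theorem 4.4 and Corollary 4.5).

### 1.2 Background and Related Works

*Third order tensors.* Simultaneous diagonalization finds $n$ generic components [16] and is stable [5, 11]. Koszul-Young flattenings reach $(2-\epsilon)n$ generic components [15]. Sum-of-squares reaches $n^{3/2}/\operatorname{polylog}n$ random components [17]. None of these methods uses convolutional structure.

*Stationary activations.* With constant profiles, (1) is the third moment of heterogeneous multireference alignment. Boumal et al. [6] give the counting limit of about $n/6$ signals, and observe that local search works up to about $\sqrt n$. Wein [23] proves efficient recovery of $\sqrt n/\operatorname{polylog}n$ random signals. To our knowledge this is the best earlier guarantee from third order statistics. More components can be handled with higher order information, such as fifth moments [19] or underdetermined ICA [10, 11]. Order three is the lowest at which cumulants are unaffected by Gaussian noise of unknown covariance.

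*Non-stationarity.* Non-stationarity has long been used in blind source separation [18], and giving each source its own modulation frequency is a known device [8]. The closest work to ours is that of Abbe et al. [1]. They show that a non-uniform shift distribution lets one signal be recovered from two moments instead of three. See [4] for an analogue over $SO(3)$. We show that a similar gain of one order holds for linearly many filters with unknown profiles.

*Fourth order tensors.* Our procedure builds a fourth order tensor and searches a subspace for rank-one matrices, as in [9, 10, 14]. The search is essentially the lowest degree case of the normal form method of Telen and Vannieuwenhoven [22]. The guarantees in [9, 14] concern independently generic components, and [9] reaches rank $(n-2)^2/2$. They do not apply here, because our $nL$ components depend on only $2nL$ parameters. Our main technical contribution is to prove that the search still succeeds on such orbits, and is well conditioned.

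Section 2 states the model, Section 3 the procedure and Section 4 the guarantees. Detailed proofs are in the appendices.

## 2 Model and Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and for the spectral norm of a matrix. The Khatri-Rao product is $\odot$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. Running times count arithmetic operations, with eigendecomposition as a primitive.

*Convolutional model.* A group $G$ of order $m\ge2$ permutes $n$ coordinates freely. Thus $n=km$, and we call the $k$ orbits *channels*. We observe

$$x=\sum_{l\in[L]}\sum_{g\in G}w_l(g)\,gf_l+\text{noise},\qquad\|f_l\|=1.$$

The activations are independent. The noise is Gaussian, independent of the activations, and has arbitrary covariance. Cumulants of independent variables add, so $C_3$ is given by (1) with $g$ ranging over $G$.

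The *cyclic model* of the thesis has $G=\mathbb Z_n$ and $k=1$. Images have $G=\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. Multi-channel and strided convolutions have $k>1$.

*Learning problem.* Given $C_3$ and $L$, we seek the filters and profiles up to *equivalence*. This allows reordering the filters, negating a pair $(f_l,\lambda_l)$, and replacing a pair by $(hf_l,\ g\mapsto\lambda_l(gh))$ for some $h\in G$.

**Remark (the stationary limit [6]).** In the cyclic model with constant profiles, $C_3$ lies in the space of shift invariant symmetric tensors. This space has dimension at most $(n^2+3n+6)/6$, while the model has $nL$ parameters. Hence generic stationary models are not identifiable from $C_3$ when $L>n/6+1$.

## 3 Lifted Convolutional Tensor Decomposition

### 3.1 Form of the Lifted Cumulant

Let $r=mL$. For an index $i=(l,h)\in[L]\times G$ define

$$a_i=hf_l\in\mathbb R^n,\qquad b_i=\big(\lambda_l(t^{-1}h)\big)_{t\in G}\in\mathbb R^m.$$

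Let $\mathcal F$ and $\mathcal B$ be the matrices with these columns. In the cyclic model, $\mathcal F$ is the column-stacked circulant matrix of the thesis. We stack all translates of $C_3$ along a fourth mode, with $t\in G$ acting on the three existing modes at once.

**Lemma 3.1 (Form of the lifted cumulant).** *We have*

$$\sum_{t\in G}(tC_3)\otimes e_t=\sum_i a_i\otimes a_i\otimes a_i\otimes b_i.$$

*The $n^2\times nm$ unfolding of this tensor is $M=(\mathcal F\odot\mathcal F)(\mathcal F\odot\mathcal B)^\top$.*

*Proof.* Substitute $h=tg$ in $tC_3=\sum_{l,g}\lambda_l(g)(tgf_l)^{\otimes3}$. ∎

For constant profiles, all $b_i$ are parallel and the new mode is useless. To measure its usefulness, define for $u=(u_i)\in(\mathbb R^n)^r$

$$\Psi(u)=\sum_i(u_i\otimes a_i-a_i\otimes u_i)\otimes b_i.$$

**Definition 3.2.** The *conditioning parameters* of the model are

$$\kappa=\min_{\|\alpha\|=1}\|(\mathcal F\odot\mathcal F)\alpha\|,\qquad\gamma=\min\big\{\|\Psi(u)\|:\ \|u\|=1,\ u_i\perp a_i\text{ for all }i\big\}.$$

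Thus $\gamma>0$ means that $\Psi(u)=0$ only when each $u_i$ is a multiple of $a_i$.

### 3.2 Overview of Approach

If $\kappa>0$, the row space of $M$ is $W=\operatorname{span}\{a_i\otimes b_i\}$. An element $\sum_iu_i\otimes a_i\otimes b_i$ of $\mathbb R^n\otimes W$ is symmetric in its first two modes exactly when $\Psi(u)=0$. If also $\gamma>0$, these symmetric elements form the space $K=\operatorname{span}\{a_i\otimes a_i\otimes b_i\}$. Contractions of the first mode map $K$ to $W$, and they are simultaneously diagonal.

Below, $\tau$ exchanges the first two modes of $\mathbb R^n\otimes\mathbb R^n\otimes\mathbb R^m$.

> **Procedure 1: Lifted Convolutional Tensor Decomposition**
>
> **Input:** an estimate $\tilde C$ of $C_3$, the group action, and $L$.
> **Output:** filters and profiles.
>
> 1. Lift and unfold $\tilde C$ as in Lemma 3.1. Let $\tilde W$ be the span of the top $r$ right singular vectors, and $\tilde P$ the projector onto it.
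> 2. Let $\tilde K$ be the span of the bottom $r$ eigenvectors of $\tilde\Delta=(I-I_n\otimes\tilde P)+\frac12(I-\tau)$.
> 3. Draw independent $\xi,\eta\sim N(0,I_n)$. Define $\tilde Z_\xi:\tilde K\to\tilde W$ by $\tilde Z_\xi Y=\tilde P\,Y(\xi,I,I)$, and define $\tilde Z_\eta$ likewise. Compute the eigenvectors of $\tilde Z_\xi\tilde Z_\eta^{-1}$.
> 4. View each eigenvector as an $n\times m$ matrix, and list its top left singular vector.
> 5. For $l=1,\dots,L$, take a listed vector as $\tilde f_l$. For each $g\in G$, delete the listed vector nearest to $\pm g\tilde f_l$.
> 6. Fit the profiles in (1) to $\tilde C$ by least squares.

The largest matrix has side $n^2m\le n^3$, so the running time is polynomial.

## 4 Theoretical Guarantees

### 4.1 Exact Recovery

**Theorem 4.1 (Correctness and stability).** *Suppose $\kappa,\gamma>0$.*

*(a) Every model with at most $L$ filters and the same $C_3$ is equivalent to the given one. On input $C_3$, Procedure 1 outputs an equivalent model with probability one.*

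*(b) There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $Q=\max\{n,\max_l\|\lambda_l\|,1/\kappa,1/\gamma,1/\delta\}$. If $\|\tilde C-C_3\|\le\epsilon\le Q^{-C}$, then with probability at least $1-\delta$ the output is within $Q^C\epsilon$ of an equivalent model.*

It remains to decide when $\kappa$ and $\gamma$ are positive.

**Theorem 4.2 (Main Theorem).** *Consider the cyclic model with $L\le n/2$. Fix any filters that have $\kappa>0$ and no zero Fourier coefficient. Generic filters have both properties. Then $\gamma>0$ for generic profiles, so Procedure 1 recovers the model from $C_3$. The same holds when the profiles are generic trigonometric polynomials of degree at most $L$.*

The range $L\le n/2$ is exact for this condition. The domain in the definition of $\gamma$ has dimension $mL(n-1)$, and the image of $\Psi$ has dimension at most $m\binom n2$. So $\gamma=0$ whenever $L>n/2$.

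**Theorem 4.3 (General invariances).** *In each of the following settings, $\kappa,\gamma>0$ for generic filters and profiles.*

*(a) The group $G$ is arbitrary and $L\le k\lfloor m/2\rfloor$. If $k=1$ and $G$ is non-abelian, we also require $L\le(n+1-\iota)/2$, where $\iota$ is the number of elements of order two.*

*(b) In the cyclic model, filters and profiles are supported on the first $n_f$ and $n_w$ coordinates respectively, where $n_f,n_w\le n/2$ and $L\le\min\{n_f,\lceil n_w/2\rceil\}$.*

Setting (b) is the one in which cyclic and linear convolution agree.

**Remark (multireference alignment).** Suppose that $x=g\theta_l+\text{noise}$, where $(l,g)$ has an unknown law $\pi$ and the Gaussian noise law is known. The debiased moments of orders $j=2,3$ are $\sum_{l,g}\pi(l,g)(g\theta_l)^{\otimes j}$. The third has the form (1). Once it is decomposed, the second fixes the lengths and signs of the $\theta_l$, because $\kappa>0$. So for generic $\pi$, three moments suffice to recover $\lfloor n/2\rfloor$ generic signals in polynomial time.

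### 4.2 Smoothed Analysis

Here $G$ is abelian and $k=1$. We write $\hat f(p)=\sum_tf(t)\overline{\chi_p(t)}$, where the characters $\chi_p$ are indexed additively. The filters have *gain* at most $\mu$ if $|\hat f_l(p)|\le\mu$ for all $l,p$. Unit filters have $\mu\ge1$, and random unit filters have $\mu=O(\sqrt{\log n})$ with high probability.

**Theorem 4.4 (Smoothed profiles).** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Fix any $L\le c_0n/\mu^4$ unit filters of gain at most $\mu$. Fix profiles $\lambda_l^0$ whose Fourier transforms are supported in a common set $D=-D$ with $|D|\le n/(8\mu^2)$. Let $\lambda_l=\lambda_l^0+\rho z_l$, where $\rho>0$ and the $z_l\sim N(0,I_n)$ are independent. Then*

$$\Pr\big[\gamma\ge\rho\sqrt{n/2}\,\big]\ge1-2n^4e^{-c_0n/\mu^4}.$$

**Corollary 4.5 (Sample complexity).** *Let $c_1=c_0/81$. Take any stationary model with $L\le c_1n/\mu^4$ unit filters of gain at most $\mu$ and weights in $[-1,1]$. Add independent $N(0,\rho^2)$ variables, where $0<\rho\le1/(4n)$, to all entries of the filters and profiles. Renormalize the filters. For $\epsilon,\delta\in(0,1)$, Procedure 1 learns the resulting model to accuracy $\epsilon$ from*

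$$N=\operatorname{poly}(n,1/\rho,1/\delta)\cdot(1+\mathbb E\|x\|^6)/\epsilon^2$$

*samples, with probability at least $1-3\delta-4n^4e^{-c_1n/\mu^4}$.*

In particular, the sample size grows as the sixth power of the noise level. The corollary covers $\Omega(n)$ filters of bounded gain, or $\Omega(n/\log^2n)$ random filters.

### 4.3 Proof Sketch

In the Fourier domain, $\Psi(u)=0$ splits into systems with one equation for each edge $\{p,q\}$ of the complete graph on the frequencies. Filter $l$ enters this equation with weight $\hat\lambda_l(p+q+s)$, where $s$ labels the system. We choose profiles that give each filter two consecutive values of $p+q$. The corresponding edges form a zigzag Hamiltonian path, as in Walecki's decomposition of the complete graph [2]. Each path forces the unknowns of one filter to be trivial, and there is room for $\lfloor n/2\rfloor$ paths. One such example proves the generic statement.

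For a general group we specialize the filters to unit impulses instead. The equations then decouple over pairs of coordinates.

Impulses also give the smoothed bound. All Gaussian moments in the trace expansion of the centered Gram matrix are nonnegative. Hence, up to the gain, impulse filters have the largest trace moments, and their Gram matrix reduces to $L\times L$ blocks. Comparing trace moments with those of a simpler matrix, in the spirit of Bandeira and van Handel [3], avoids a logarithmic loss.

## 5 Conclusion

Location dependent activations supply the third order cumulant with a fourth mode. This permits polynomial time recovery of $n/2$ filters.

The result has three limits. First, the profiles must differ: if two filters share a profile, then $\kappa\gamma=0$, so nothing is gained for exactly stationary models. Second, polynomial stability is proved for $L\le c_0n/\mu^4$, not for the whole range $L\le n/2$. Third, $n/2$ is the limit of our conditions, and we prove no hardness beyond it. Could some other efficient method recover a superlinear number of filters?

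## Appendix A: Detailed Analysis of Procedure 1

Let $\beta=\max_l\|\lambda_l\|$. Since $\kappa>0$, we have $r\le n^2$.

**Lemma A.1.** *Suppose $\kappa,\gamma>0$.*

1. *The matrices with columns $a_i\otimes b_i$ and $a_i\otimes a_i\otimes b_i$ each have $r$ singular values, all in $[\gamma/3,\beta\sqrt r]$.*
2. *The matrix with columns $a_i^{\otimes3}$ has least singular value at least $\kappa$.*
3. *For $i\ne j$, the sine of the angle between $a_i$ and $a_j$ is at least $\kappa$.*

*Proof.* Given $\alpha\in\mathbb R^r$ and a coordinate $\omega$, put $u_i=\alpha_ie_\omega$. Since $\Psi$ ignores the component of $u_i$ along $a_i$,

$$\gamma^2\sum_i\alpha_i^2\big(1-a_i(\omega)^2\big)\le\|\Psi(u)\|^2\le4\Big\|\sum_i\alpha_i\,a_i\otimes b_i\Big\|^2.$$

Averaging over $\omega$ and using $1-1/n\ge1/2$ gives the first lower bound.

For any vectors $v_i$ we have $\|\sum_i\alpha_i\,a_i\otimes v_i\|^2=\sum_\omega\|\sum_i\alpha_ia_i(\omega)v_i\|^2$. So tensoring columns with unit vectors cannot decrease the least singular value. This gives the other two lower bounds. The upper bounds follow from the Frobenius norm.

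Finally, $2\sin^2\angle(a_i,a_j)=\|a_i\otimes a_i-a_j\otimes a_j\|^2\ge2\kappa^2$. ∎

*Proof of Theorem 4.1(a).* By Lemmas 3.1 and A.1, $M$ has rank $r$ and row space $W$, and $\sigma_r(M)\ge\kappa\gamma/3$.

Let $P$ project onto $W$, and put $\Delta=(I-I_n\otimes P)+\frac12(I-\tau)$. This is a sum of two orthogonal projectors. Its kernel consists of the $\tau$-invariant elements of $\mathbb R^n\otimes W$, so it is the $r$-dimensional space $K$ of Section 3.2.

The contraction $Z_\xi$ sends $a_i\otimes a_i\otimes b_i$ to $\langle\xi,a_i\rangle\,a_i\otimes b_i$. Hence $Z_\xi Z_\eta^{-1}$ has eigenvectors $a_i\otimes b_i$, with eigenvalues $\vartheta_i=\langle\xi,a_i\rangle/\langle\eta,a_i\rangle$. These are almost surely distinct, because no two $a_i$ are parallel. Thus Step 4 lists the $\pm a_i$, and Step 5 picks one from each orbit. Step 6 has a unique solution by Lemma A.1.

For uniqueness, consider another model with at most $L$ filters and the same $C_3$, hence the same $M$. Its at most $r$ vectors $a_j'\otimes b_j'$ span a space containing $W$, so they are a basis of $W$.

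Write $a_j'\otimes b_j'=\sum_i\alpha_i\,a_i\otimes b_i$ and set $u_i=\alpha_ia_j'$. Then $\Psi(u)=(I-\tau)(a_j'\otimes a_j'\otimes b_j')=0$. So $a_j'$ is parallel to $a_i$ whenever $\alpha_i\neq0$, and exactly one $\alpha_i$ is nonzero. The two models therefore have the same translated filters up to sign. Their weights agree accordingly, since the $a_i^{\otimes3}$ are independent. ∎

*Proof of Theorem 4.1(b).* Write poly for $Q^{O(1)}$. We use Wedin's theorem [21] in the following form. If the least nonzero singular value of a matrix is $\Gamma$, a perturbation of norm $\epsilon'\le\Gamma/4$ moves the singular projectors corresponding to its row space and kernel by $O(\epsilon'/\Gamma)$.

*Step 1.* The lifted error has norm at most $\sqrt m\,\epsilon$. Hence $\|\tilde\Delta-\Delta\|=\|\tilde P-P\|\le\mathrm{poly}\cdot\epsilon$.

*Step 2.* We bound the spectral gap of $\Delta$. Suppose $\langle Y,\Delta Y\rangle=\nu^2$, and write $Y'=(I_n\otimes P)Y=\sum_iu_i\otimes a_i\otimes b_i$. Then $\|Y-Y'\|\le\nu$ and $\|Y-\tau Y\|\le2\nu$, so

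$$\|\Psi(u)\|=\|Y'-\tau Y'\|\le4\nu.$$

The components of the $u_i$ orthogonal to the $a_i$ therefore have total norm at most $4\nu/\gamma$. It follows that $\operatorname{dist}(Y,K)\le\nu(1+4\beta\sqrt r/\gamma)$. So the nonzero eigenvalues of $\Delta$ are at least $1/\mathrm{poly}$, and $\tilde K$ is within $\mathrm{poly}\cdot\epsilon$ of $K$.

*Step 3.* Choose orthonormal bases of $W,K$ within $\mathrm{poly}\cdot\epsilon$ of the bases used for $\tilde W,\tilde K$. In these bases, $Z_\xi=U\operatorname{Diag}(\langle\xi,a_i\rangle)V^{-1}$. By Lemma A.1, the matrices $U,V$ and their inverses have norm at most poly.

Each $\langle\eta,a_i\rangle$ is standard Gaussian. Given $\eta$, the difference $\vartheta_i-\vartheta_j$ is Gaussian with standard deviation at least $\kappa/\|\eta\|$. By a union bound, with probability at least $1-\delta$,

$$\|\xi\|,\|\eta\|\le\mathrm{poly},\qquad\min_i|\langle\eta,a_i\rangle|\ge1/\mathrm{poly},\qquad\Gamma:=\min_{i\ne j}|\vartheta_i-\vartheta_j|\ge1/\mathrm{poly}.$$

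On this event, $U^{-1}\tilde Z_\xi\tilde Z_\eta^{-1}U=\operatorname{Diag}(\vartheta)+E$ with $\|E\|\le\mathrm{poly}\cdot\epsilon$. For large $C$, the Gershgorin discs of this real matrix are disjoint. Hence there is exactly one eigenvalue within $\Gamma/4$ of each $\vartheta_i$, and it is real. The eigenvalue equation shows that its unit eigenvector $v$ satisfies $|v_j|\le2\|E\|/\Gamma$ for $j\ne i$. So each normalized computed eigenvector is within $\mathrm{poly}\cdot\epsilon$ of $\pm a_i\otimes b_i/\|b_i\|$.

*Steps 4–6.* By Wedin's theorem, the listed vectors are within $\mathrm{poly}\cdot\epsilon$ of the $\pm a_i$. Distinct $a_i$ are at least $\kappa$ apart up to sign, so Step 5 deletes one orbit at a time. The least squares matrix in Step 6 is within $\mathrm{poly}\cdot\epsilon$ of a matrix with least singular value at least $\kappa$. Hence the profiles also have error at most $\mathrm{poly}\cdot\epsilon$. ∎

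## Appendix B: Fourier Form of the Conditions

Let $G$ be abelian and $k=1$. Profiles and vectors $u$ may be complex in this appendix. For a frequency $s$, let $P_s$ be the $n\times L$ matrix with entries $\hat f_l(p)\hat f_l(s-p)$. For $v=(v_l)\in(\mathbb C^n)^L$, let

$$(R_sv)(p,q)=\sum_l\hat\lambda_l(p+q+s)\big[v_l(p)\hat f_l(q)-v_l(q)\hat f_l(p)\big].\tag{2}$$

**Lemma B.1.** *(a) We have $\kappa\ge\min_s\sigma_L(P_s)/\sqrt n$.*

*(b) Suppose $\|R_sv\|\ge\gamma'\|v\|$ for every $s$ and every $v$ with $v_l\perp\hat f_l$ for all $l$. Then $\gamma\ge\gamma'/\sqrt n$.*

*Proof.* (a) We have $\hat a_{l,h}(p)=\overline{\chi_p(h)}\hat f_l(p)$. So the transform of $\sum_{l,h}\alpha_l(h)\,a_{l,h}\otimes a_{l,h}$ at $(p,s-p)$ is $\sum_lP_s(p,l)\hat\alpha_l(s)$. Now apply Parseval's identity.

(b) Transform the last mode with the opposite sign, so that $\sum_tb_{l,h}(t)\chi_d(t)=\chi_d(h)\hat\lambda_l(d)$. Put

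$$v_l^s(p)=\sum_h\hat u_{l,h}(p)\chi_{p+s}(h).$$

The transform of $\Psi(u)$ at $(p,q,p+q+s)$ is then $(R_sv^s)(p,q)$. Parseval's identity gives

$$\sum_s\|R_sv^s\|^2=n^3\|\Psi(u)\|^2,\qquad\sum_s\|v^s\|^2=n^2\|u\|^2.$$

It also gives $\langle v_l^s,\hat f_l\rangle=n\sum_h\chi_s(h)\langle u_{l,h},a_{l,h}\rangle$, which vanishes when $u_i\perp a_i$ for all $i$. ∎

Every column of $P_s$ lies in the space $\mathcal S_s=\{v\in\mathbb C^n:v(p)=v(s-p)\text{ for all }p\}$, which has dimension at least $n/2$.

## Appendix C: Detailed Proofs for Section 4.1

Positivity of $\kappa$ and $\gamma$ is unaffected by rescaling the filters, so we drop the normalization. The two conditions say that $\mathcal F\odot\mathcal F$ has rank $r$ and that $\Psi$ has rank $r(n-1)$. Each asserts that some minor is nonzero. A polynomial that is nonzero at one complex point is nonzero at generic real points. It therefore suffices to give one complex example for each condition separately.

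**Lemma C.1.** *Generic filters have $\kappa>0$ in each setting of Theorem 4.3.*

*Proof.* First let $G$ be abelian and $k=1$ in setting (a). As $\hat f_l$ ranges over $\mathbb C^n$, column $l$ of $P_s$ ranges over all of $\mathcal S_s$. Since $L\le n/2$, each $P_s$ generically has rank $L$. Apply Lemma B.1(a).

Otherwise, consider the $G$-orbits of unordered pairs $\{\omega,\omega'\}$ of distinct coordinates with trivial stabilizer. Each such orbit supplies a filter $e_\omega+e_{\omega'}$. We may add one impulse filter $e_\omega$. The squares of all translates of these filters are linearly independent. Indeed, the off-diagonal entry $(g\omega,g\omega')$ occurs in only one of them, and the remaining squares are distinct diagonal unit matrices.

There are $m$ such orbits between any two channels. For $k\ge2$ this gives $\binom k2m\ge n/2$ filters. Within one channel, the orbits correspond to the sets $\{h,h^{-1}\}$ with $h^2\ne1$. For $k=1$ this gives $1+(n-1-\iota)/2$ filters. In setting (b), use $e_0$ and $e_0+e_j$ for $0<j<L$. ∎

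*Proof of Theorem 4.2.* The claim about generic filters follows from Lemma C.1. Now fix filters without zero Fourier coefficients.

Let $\hat\lambda_l$ be the indicator of $\{d_l,d_l+1\}$, where $d_l=2l-L-1$. These sets lie in $[-L,L]$. They are disjoint modulo $n$, because $2L\le n$.

Suppose $R_sv=0$, and put $\phi_l=v_l/\hat f_l$. When $p+q+s\in\{d_l,d_l+1\}$, only filter $l$ appears in (2). Dividing by $\hat f_l(p)\hat f_l(q)$ gives $\phi_l(p)=\phi_l(q)$. Using the two values in turn,

$$\phi_l(p)=\phi_l(d_l-s-p)=\phi_l(p+1)\qquad\text{for all }p.$$

So $\phi_l$ is constant, and $v_l$ is a multiple of $\hat f_l$. If also $v_l\perp\hat f_l$, then $v_l=0$. By Lemma B.1(b), $\gamma>0$.

This example lies in the complexification of the real trigonometric polynomials of degree at most $L$. Both genericity statements follow. ∎

*Proof of Theorem 4.3.* By Lemma C.1, only $\gamma$ remains. Fix one coordinate in each channel. Let each filter be the impulse at one of these coordinates, with at most $\lfloor m/2\rfloor$ filters per channel.

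Put $I_\omega=\{i:a_i=e_\omega\}$. For $\omega\ne\omega'$, the fibre of $\Psi(u)$ at $(\omega',\omega)$ is

$$\sum_{i\in I_\omega}u_i(\omega')b_i-\sum_{i\in I_{\omega'}}u_i(\omega)b_i.$$

Suppose that the $b_i$ with $i\in I_\omega\cup I_{\omega'}$ are independent for every such pair. Then $\Psi(u)=0$ forces each $u_i$ with $i\in I_\omega$ to vanish outside $\omega$, so $\gamma>0$. There are finitely many pairs, so it suffices to find profiles for one pair at a time.

(a) If $\omega,\omega'$ lie in different channels, these $b_i$ come from distinct profiles. There are at most $m$ of them, so they can be made independent.

If $\omega,\omega'$ lie in the same channel, put $\check\lambda_l(t)=\lambda_l(t^{-1})$. Up to a common translation, the vectors are $\check\lambda_l$ and $h\check\lambda_l$, for one $h\ne1$ and at most $\lfloor m/2\rfloor$ values of $l$. Let $h$ have order $o\ge2$. On $\mathbb C^G$ it has every $o$-th root of unity as an eigenvalue, each with multiplicity $m/o$. Order an eigenbasis $v_1,\dots,v_m$ so that consecutive eigenvalues differ. Number the filters of the channel $l=1,2,\dots$, and take $\check\lambda_l=v_{2l-1}+v_{2l}$. Then $\check\lambda_l$ and $h\check\lambda_l$ span the same plane as $v_{2l-1},v_{2l}$, which gives independence.

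(b) Again we need the vectors $\check\lambda_l,h\check\lambda_l$ to be independent for a given $h\ne0$. Now they are supported on a window of length $n_w\le n/2$ and its translate. The window contains no whole coset of the subgroup generated by $h$. So the graph joining points of the window that differ by $h$ is a union of paths. It has an independent set of size $\lceil n_w/2\rceil$. Take the $\check\lambda_l$ to be impulses at distinct points of this set. ∎

## Appendix D: Detailed Proofs for Section 4.2

We use two standard facts about a standard Gaussian vector $z$.

- **Hanson-Wright [20].** For a real matrix $A$ and $j\ge1$, we have $(\mathbb E|z^\top Az-\operatorname{Tr}A|^j)^{1/j}=O(\sqrt j\|A\|_F+j\|A\|)$.
- **Carbery-Wright [7].** For a nonzero real polynomial $\pi$ of degree at most two, we have $\Pr\big[|\pi(z)|\le t(\mathbb E\pi(z)^2)^{1/2}\big]=O(\sqrt t)$.

*Proof of Theorem 4.4.* Put $\zeta_l(d)=\hat z_l(d)/\sqrt n$ for $d\notin D$, and $\zeta_l(d)=0$ for $d\in D$. Then $\overline{\zeta_l(d)}=\zeta_l(-d)$, and

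$$\mathbb E\,\zeta_l(d)\zeta_{l'}(d')=\mathbf 1\{l=l',\ d+d'=0,\ d\notin D\}.\tag{3}$$

Fix $s$, and let $v$ satisfy $v_l\perp\hat f_l$ for all $l$. Define

$$Y(p,q)=\sum_l\zeta_l(p+q+s)\,v_l(p)\hat f_l(q),\qquad\mathcal E(v)=\tfrac12\sum_{p,q}|Y(p,q)-Y(q,p)|^2.$$

Discarding the entries of (2) with $p+q+s\in D$ gives

$$\|R_sv\|^2\ge2\rho^2n\,\mathcal E(v).\tag{4}$$

*Expectation.* By (3),

$$\mathbb E\,\mathcal E(v)=\tfrac12\sum_l\ \sum_{p+q+s\notin D}\big|v_l(p)\hat f_l(q)-v_l(q)\hat f_l(p)\big|^2.$$

Without the restriction on $(p,q)$ this equals $n\|v\|^2$, by Lagrange's identity and $\|\hat f_l\|^2=n$. Each element of $D$ removes at most $2\mu^2\|v\|^2$. Hence $\mathbb E\,\mathcal E(v)\ge\frac34n\|v\|^2$.

*Fluctuation.* Let $X(d)$ be the Hermitian $L\times L$ matrix with entries $\zeta_l(d)\overline{\zeta_{l'}(d)}$ minus their expectations. We have

$$\mathcal E(v)=\sum_{p,q}|Y(p,q)|^2-\sum_{p,q}Y(p,q)\overline{Y(q,p)}.$$

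So $\mathcal E-\mathbb E\mathcal E$ is the quadratic form of $H-H'$, where $H$ and $H'$ are the Hermitian $nL\times nL$ matrices

$$H_{(p,l),(p',l')}=\mathbf 1\{p=p'\}\sum_qX_{ll'}(p+q+s)\,\hat f_l(q)\overline{\hat f_{l'}(q)},$$

$$H'_{(p,l),(q,l')}=X_{ll'}(p+q+s)\,\hat f_l(q)\overline{\hat f_{l'}(p)}.$$

Let $H_0,H_0'$ be the same matrices with every $\hat f_l(p)$ replaced by $1$.

*Comparison with impulses.* Consider any product of entries of the $X(d)$. By Wick's formula, its expectation is a sum of products of the covariances (3). The sum runs over pairings in which no entry has its two factors paired together. This expectation is therefore nonnegative. Expanding traces and bounding each filter coefficient by $\mu$ gives, for every integer $J\ge1$,

$$\mathbb E\operatorname{Tr}H^{2J}\le\mu^{4J}\,\mathbb E\operatorname{Tr}H_0^{2J},\qquad\mathbb E\operatorname{Tr}(H')^{2J}\le\mu^{4J}\,\mathbb E\operatorname{Tr}(H_0')^{2J}.\tag{5}$$

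*The impulse case.* For $h\in G$, put $\Xi_h=\sum_d\chi_d(h)X(d)$. Then $H_0=I_n\otimes\Xi_0$. Permuting the block columns of $H_0'$ by $q\mapsto-q-s$ makes it block circulant. Its singular values are therefore those of the $\Xi_h$. Both $\operatorname{Tr}H_0^{2J}$ and $\operatorname{Tr}(H_0')^{2J}$ are thus at most $nL\sum_h\|\Xi_h\|^{2J}$.

By Parseval's identity, the $(l,l')$ entry of $\Xi_h$ is $z_l^\top B_hz_{l'}$ minus its mean. Here $B_h$ is a shift composed with the projector that removes the frequencies in $D$. It is real, because $D=-D$, and $\|B_h\|\le1$.

For unit vectors $y,y'\in\mathbb R^L$, the variable $y^\top\Xi_hy'$ is a centered Gaussian quadratic form. Its matrix $yy'^\top\otimes B_h$ has spectral norm at most $1$ and Frobenius norm at most $\sqrt n$. Moreover, $\|\Xi_h\|$ is at most twice the maximum of $|y^\top\Xi_hy'|$ over $y,y'$ in a $\frac14$-net of size at most $9^L$. For $L\le J\le n$, Hanson-Wright therefore gives

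$$\mathbb E\|\Xi_h\|^{2J}\le9^{2L}\big(O(\sqrt{nJ})\big)^{2J}\le(C_1\sqrt{nJ})^{2J},$$

with $C_1$ an absolute constant.

*Conclusion.* Choose $c_0\le1/8$ with $4C_1\sqrt{c_0}\le1/e$. Take $J=\lfloor c_0n/\mu^4\rfloor$, so that $J\ge L\ge1$. By (5) and Markov's inequality,

$$\Pr[\|H\|>n/4]\le n^2L\big(4C_1\mu^2\sqrt{J/n}\big)^{2J}\le n^3e^{-2J}\le n^3e^{-c_0n/\mu^4}.$$

The same bound holds for $H'$. Take a union bound over both matrices and the $n$ values of $s$. Outside the exceptional event, $\mathcal E(v)\ge\frac n4\|v\|^2$ for every $s$ and every admissible $v$. Then (4) gives $\|R_sv\|^2\ge\frac12\rho^2n^2\|v\|^2$, and Lemma B.1(b) gives $\gamma\ge\rho\sqrt{n/2}$. ∎

*Proof of Corollary 4.5.* Write the perturbed filters, before normalization, as $f_l^0+\rho y_l$, and the profile perturbations as $\rho z_l$.

*Bound on $\gamma$.* Except with probability $ne^{-n/2}$, all $y_l$ and $z_l$ have norm at most $2\sqrt n$. Then $\|\rho y_l\|\le\frac12$ and $|\rho\hat y_l(p)|\le\frac12$. The normalized filters therefore have gain at most $3\mu$, and $\|\lambda_l\|\le\sqrt n+1$. Apply Theorem 4.4 conditionally on the filters, with $D=\{0\}$. It gives $\gamma\ge\rho\sqrt{n/2}$, except with probability $2n^4e^{-c_1n/\mu^4}$.

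*Bound on $\kappa$.* Form $P_s$ from the unnormalized filters. Fix $s$ and $l$, and condition on the other filters. Since $L\le n/2$, some unit vector $v\in\mathcal S_s$ is orthogonal to the other columns.

The inner product of column $l$ with $v$ is a quadratic polynomial in $y_l$. Its leading part is

$$\rho^2\sum_p\overline{v(p)}\,\hat y_l(p)\hat y_l(s-p)=\rho^2n\,y_l^\top Ay_l,$$

where $A$ is complex symmetric and $\|A\|_F=1$. So the real or the imaginary part of this polynomial has variance at least $\rho^4$. By Carbery-Wright, column $l$ has distance at least $t\rho^2$ from the span of the others, except with probability $O(\sqrt t)$.

Take $t=\Theta(\delta^2/n^4)$ and a union bound over $s,l$. With probability at least $1-\delta$, we have $\sigma_L(P_s)\ge t\rho^2/\sqrt L$ for every $s$. Normalizing the filters costs a factor of at most $9/4$. By Lemma B.1(a), $1/\kappa\le\operatorname{poly}(n,1/\rho,1/\delta)$. The parameter $Q$ of Theorem 4.1 is therefore polynomially bounded as well.

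*Sampling.* For independent samples $x,x',x''$, the vector $x+x'-2x''$ has mean zero and third cumulant $-6C_3$. Let $\tilde C$ be the average of $-\frac16(x+x'-2x'')^{\otimes3}$ over disjoint triples of samples. This estimate is unbiased, and

$$\mathbb E\|\tilde C-C_3\|^2=O(\mathbb E\|x\|^6/N).$$

For the stated $N$, Markov's inequality gives $\|\tilde C-C_3\|\le\epsilon Q^{-C}$ with probability at least $1-\delta$. Theorem 4.1(b) and a union bound over the exceptional events finish the proof. ∎
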